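# Carry-over minibatch Optimal Transport; an exact solution and applications to Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Minibatch optimal transport pairs unrelated samples, because two random batches rarely have the same composition. Unbalanced minibatches avoid these pairs by destroying mass, which changes the marginals. We show that the marginals can be kept: store the samples that a batch leaves unmatched, and let later batches prefer those that have waited longest. With one source per step, this scheme is exactly solvable for all distributions and all bounded costs. Its stationary law is a Gibbs measure for Kantorovich's dual. Its plan is an exact coupling, solves a convex regularized transport problem, and is the gradient of an explicit loss. With memory of order $m$, $n$ steps estimate bounded integrals under this plan at rate $(m+\log n)/\sqrt n$, in any dimension. For every batch size, the scheme costs no more than minibatch transport. On $K$ separated classes it lowers the fraction of wrong pairs from order $\sqrt{K/m}$ to the optimal order $K/m$.

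## 1. Introduction

Many learning methods need pairs of samples drawn from a good coupling of two distributions $\alpha$ and $\beta$. Domain adaptation uses them to transfer labels (Damodaran et al., 2018), and flow matching uses them to straighten trajectories (Pooladian et al., 2023). Optimal transport (OT) defines the desired coupling but is too expensive on a full dataset, so it is solved on minibatches (Fatras et al., 2020).

**Minibatch Optimal Transport.** If a class has more sources than targets in a batch, the surplus must be sent to other classes. Fatras et al. (2021) identified this effect as a cause of negative transfer and proposed to solve unbalanced OT (UOT) on each batch. In one of their experiments this reduces the mass between different labels from about 7% to 0.7%. Their theory covers outliers, concentration and gradients, but does not bound this mass. The relaxation also cannot distinguish an accidental surplus in one batch from mass that ought to be moved, so its averaged plan is in general not a coupling of $\alpha$ and $\beta$.

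This raises a basic question. *Can a method with minibatch memory remove the spurious pairs, keep the marginals, and still give unbiased gradients of a well-defined loss?*

**Contributions and outline of the paper.** We answer positively. Each batch solves an unbalanced assignment problem, and the unused targets are carried over with a price that reflects their order of arrival. Section 2 reviews earlier work, and Section 3 gives lower bounds for all pairing rules. Section 4 contains our main result, the exact solution of the scheme with one source per step (Theorem 1). It continues with a dimension-free deviation bound (Theorem 2), the identification of the loss being minimized (Theorem 3), and a cost bound for every batch size (Theorem 4). Section 5 proves the optimal rate of wrong pairs (Theorem 5) and treats unbalanced objectives. All proofs are in the supplementary material.

**Notations.** The probability measures $\alpha,\beta$ live on Polish spaces $\mathcal X,\mathcal Y$, and $\Pi(\alpha,\beta)$ is their set of couplings. The sources $X_i\sim\alpha$ and targets $Y_j\sim\beta$ form two independent iid streams. Costs are measurable with values in $[0,M]$, and $\operatorname{OT}(c)=\inf_{\Pi(\alpha,\beta)}\int c\,d\pi$. For a coupling $\pi$ with density $p$ with respect to $\alpha\otimes\beta$, put $\chi^2(\pi)=\int p^2\,d(\alpha\otimes\beta)-1$. This is $+\infty$ if there is no density. We also write

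$$E_b(\pi,c)=\mathbb E\min_{s\in\mathfrak S_b}\frac1b\sum_{i=1}^b c(x_i,y_{s(i)}),\qquad (x_i,y_i)\ \text{iid with law }\pi .$$

Thus $E_b(\alpha\otimes\beta,c)$ is the usual minibatch OT cost.

A *class structure* is a pair of measurable partitions $(\mathcal X_k)_{k\le K}$ and $(\mathcal Y_k)_{k\le K}$ with $\alpha(\mathcal X_k)=\beta(\mathcal Y_k)=p_k>0$. A pair is *wrong* if its two members have different indices. Our scheme never sees the classes.

## 2. Related work and background

**Minibatch and unbalanced Optimal Transport.** UOT minimizes, over positive measures $\pi$ with marginals $\pi_1,\pi_2$,

$$\mathcal F(\pi)=\int c\,d\pi+\tau\int\phi\Big(\frac{d\pi_1}{d\alpha}\Big)d\alpha+\tau\int\phi\Big(\frac{d\pi_2}{d\beta}\Big)d\beta,\tag{1}$$

where $\phi$ is convex. After Fatras et al. (2021), sampling effects were addressed by other relaxations (Nguyen et al., 2022; Jeon et al., 2026) and by larger batches (Chen & Levine, 2026). Boïté et al. (2026) prove that the minibatch cost bias is $O(1/m)$ for the quadratic cost, a Gaussian source and a fixed finitely supported target. All these methods treat batches independently. Stochastic dual ascent (Genevay et al., 2016) does keep a state, but needs a finite support or a function class for the potential.

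**Waiting lists and dynamic matching.** Using waiting times as prices is a known idea. For finitely many item types, Ashlagi et al. (2022) interpret a waiting list as stochastic gradient descent on the assignment dual and bound its loss by the step size. This already gives losses of inverse order in the list length. Ding et al. (2021) study the fluid limit of a rule that adds waiting time to a matching score. Kanoria (2021) obtains near-optimal rates for matching with a bounded stock of uniform points in a cube, using an algorithm built on that geometry.

**Exactly solvable matching models.** The closest precedent for Theorem 1 is first-come-first-served bipartite matching (Caldentey et al., 2009). Adan & Weiss (2012) found its product-form stationary law, and Adan et al. (2018) showed that the reordered streams are again iid. That model has finitely many types and corresponds formally to costs in $\{0,\infty\}$. Manjrekar (2018) treats a spatial version with a distance threshold. To our knowledge, no exact solution was known for general costs, and the transport problem solved by the stationary plan had not been identified.

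## 3. Minibatch OT and the limits of robustness to sampling

A *pairing rule* is a random injection $\sigma:\mathbb N\to\mathbb N$ that pairs $X_i$ with $Y_{\sigma(i)}$. It may depend on both entire streams and on the classes. Its *backlog* is $B_n=\#\{i\le n:\sigma(i)>n\}$, which is also the number of the first $n$ targets left over by the first $n$ sources.

**Theoretical analysis: impact of class fluctuations.**

**Lemma 1.** *Consider $K\ge2$ classes of equal mass.*

1. *Balanced minibatch OT with batch size $m\ge K$ has an expected fraction of wrong pairs of at least $\frac14\sqrt{K/m}$.*
2. *If a pairing rule has $\mathbb EB_n\le B$ for all $n$, where $B\ge K$, then the lower limit of its expected fraction of wrong pairs is at least $K/(129B)$.*

The first bound comes from settling each imbalance at the end of its batch. If imbalances may persist, most of them cancel against later ones. The second bound limits the possible gain, and we show that a rule which knows only the cost attains its order.

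## 4. Carry-over Minibatch Optimal Transport

### 4.1 Carry-over estimation

Fix $\eta>0$ and put $m=M/\eta$. Target $j$ receives a *ticket* $T_j$, where $T_0=0$ and the gaps $T_j-T_{j-1}$ are independent exponential variables of mean $\eta$. The points $(Y_j,T_j)$ form a Poisson process on $\{t>0\}$ with intensity $\mu=\beta\otimes dt/\eta$.

**Definition 1 (Carry-over minibatch OT).** Fix a batch size $b\ge1$. In round $r$, the sources indexed by $I_r=\{(r-1)b+1,\dots,rb\}$ are assigned distinct, previously unused targets so as to minimize

$$\sum_{i\in I_r}\big[c(X_i,Y_{\sigma(i)})+T_{\sigma(i)}\big].\tag{2}$$

The selected set of targets is almost surely unique. Ties in pairing it with the sources are broken by a fixed measurable rule.

Each round is unbalanced, since only some of the available targets are used. For $b=1$ it is a single minimum and needs no OT solver.

During training the cost changes. Let $\mathcal H_r$ be the $\sigma$-field generated by the pairs of the first $r$ rounds and their tickets. Costs $(c_r)$ are *predictable* if the cost $c_r$ used in round $r$ is $\mathcal H_{r-1}$-measurable. This covers a network updated by gradient steps on past pairs. The next two statements hold for predictable costs.

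**Proposition 1 (Memory and marginals).** *In each round, the number of targets that must be stored is stochastically at most $b+\operatorname{Poisson}(m)$. If $b$ divides $n$, then $\mathbb EB_n\le m$. In particular, $\mathbb E\frac1n\sum_{i\le n}\delta_{Y_{\sigma(i)}}$ is within $m/n$ of $\beta$ in total variation.*

The stored targets are biased, because earlier rounds rejected them. The random tickets make this bias explicit.

**Lemma 2 (Poisson frontier).** *There are $\mathcal H_r$-measurable functions $0=w_0\le w_1\le\cdots$ on $\mathcal Y$ such that, given $\mathcal H_r$, the unused points form a Poisson process with intensity $\mu$ on $\{t>w_r(y)\}$. Moreover:*

- *(a) Every pair $(x,y)$ of round $r$ satisfies $y\in\operatorname{argmin}\{c_r(x,\cdot)+w_r\}$.*
- *(b) $|w_r(y)-w_r(y')|\le\max_{s\le r}\sup_x|c_s(x,y)-c_s(x,y')|$.*
- *(c) For measurable $A\subset\mathcal Y$, let $N$ count the targets in $A$ used in round $r$, and let $v=\eta^{-1}\int_A(w_r-w_{r-1})\,d\beta$. Given $\mathcal H_{r-1}$ and the sources of round $r$, we have $\mathbb Ev=\mathbb EN$ and $\mathbb E(N-v)^2\le\mathbb EN$.*

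Taking $A=\mathcal Y$ gives $\mathbb E\int w_r\,d\beta=\eta rb$.

### 4.2 Exact solution

In Sections 4.2–4.4 the cost is fixed and $b=1$. The *state* is the configuration $\zeta$ of unused points, shifted so that its smallest ticket is zero. It is a Markov chain whose initial law $P$ is that of $\{(Y_j,T_j-T_1)\}_{j\ge1}$. Define

$$\zeta^c(x)=\min_{(y,t)\in\zeta}\{c(x,y)+t\},\qquad \mathcal L_\eta(c)=\eta\log\mathbb E_P\exp\Big(\frac1\eta\int\zeta^c\,d\alpha\Big).$$

**Theorem 1 (Exact solution).** *For all $\alpha,\beta,c$ and $\eta$, the following hold.*

1. *The law*
$$\nu(d\zeta)=\exp\Big(\frac{\int\zeta^c\,d\alpha-\mathcal L_\eta(c)}{\eta}\Big)P(d\zeta)$$
*is stationary.*
2. *Started from $\nu$, the selected targets are iid with law $\beta$. Hence the law $\overline\pi$ of a selected pair belongs to $\Pi(\alpha,\beta)$.*
3. *If $(U_i)$ is an independent copy of $(T_j)$, then*
$$\mathcal L_\eta(c)=\eta\log\mathbb E\exp\Big(\frac1\eta\min_{i,j\ge1}\big\{c(X_i,Y_j)+(U_i-U_1)+(T_j-T_1)\big\}\Big).\tag{3}$$
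4. *If $\beta=\sum_{k\le K}p_k\delta_{y_k}$, let $-g_k$ be the smallest unused ticket at $y_k$. Under $\nu$, the vector $g$, taken modulo constants, has density proportional to*
$$\exp\Big(\frac1\eta\Big[\int\min_k\{c(x,y_k)-g_k\}\,d\alpha(x)+\sum_kp_kg_k\Big]\Big).$$

The last bracket is Kantorovich's semi-dual objective. The scheme therefore samples dual potentials at temperature $\eta$, with no discretization error and no rejection step. Part 1 extends this to arbitrary $\beta$, with the waiting samples representing the potential.

The proof rests on one observation: the probability that a point is selected is the derivative of $\int\zeta^c\,d\alpha$ with respect to its ticket. A similar cancellation underlies rejection-free Monte Carlo (Peters & de With, 2012).

### 4.3 Deviation bounds

The density of $\nu$ can be exponentially large in $m$. Nevertheless, the scheme forgets its initial state in polynomial time.

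**Theorem 2 (Deviation bound).** *There is a universal constant $C$ such that the scheme of Definition 1 with $b=1$ satisfies, for every measurable $h$ with $|h|\le1$ and every $n\ge2$,*

$$\mathbb E\Big(\frac1n\sum_{i=1}^nh(X_i,Y_{\sigma(i)})-\int h\,d\overline\pi\Big)^2\le C\,\frac{(m+\log n)^2}{n}.$$

The bound involves no dimension, number of types, smoothness or connectedness.

### 4.4 Unbiased gradients and optimization

The definition of $\mathcal L_\eta$ makes sense for every bounded measurable cost. Put

$$R(\pi)=\sup_{h\text{ bounded}}\Big\{\mathcal L_1(h)-\int h\,d\pi\Big\}.$$

This convex functional depends on $\alpha$ and $\beta$, but not on $c$ or $\eta$.

**Theorem 3.** *If $c_\theta$ is bounded and differentiable in $\theta$, with uniformly bounded gradient, then*

$$\nabla_\theta\,\mathcal L_\eta(c_\theta)=\int\nabla_\theta c_\theta\,d\overline\pi_\theta .$$

*The map $c\mapsto\mathcal L_\eta(c)$ is concave, and $\overline\pi$ is the unique minimizer in*

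$$\mathcal L_\eta(c)=\min_{\pi\in\Pi(\alpha,\beta)}\int c\,d\pi+\eta R(\pi).$$

*Exchanging the roles of sources and targets gives the same plan.*

Differentiating the cost of a selected pair thus gives an unbiased gradient of $\mathcal L_\eta$ in stationarity. For fixed $\theta$, Theorem 2 controls the error from a cold start.

### 4.5 Transport cost

We return to an arbitrary batch size.

**Theorem 4 (Oracle inequality).** *Let the costs $c_r$ and the couplings $\pi_r\in\Pi(\alpha,\beta)$ be predictable. For every multiple $n$ of $b$,*

$$\mathbb E\sum_{r\le n/b}\sum_{i\in I_r}c_r(X_i,Y_{\sigma(i)})\le b\sum_{r\le n/b}\mathbb E\big[E_b(\pi_r,c_r)+\eta\chi^2(\pi_r)\big].$$

*In particular, for a fixed cost, the expected average cost $C_n$ of the first $n$ pairs satisfies*

$$C_n\le\inf_{\pi\in\Pi(\alpha,\beta)}\big\{E_b(\pi,c)+\eta\chi^2(\pi)\big\}.$$

The scheme competes with every oracle that draws its batches already coupled by $\pi$, and there is no burn-in term. For $b=1$, Theorems 2 and 4 give

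$$\operatorname{OT}(c)\le\int c\,d\overline\pi\le\inf_{\pi\in\Pi(\alpha,\beta)}\Big\{\int c\,d\pi+\eta\chi^2(\pi)\Big\}.\tag{4}$$

The right side is the value of quadratically regularized OT (Blondel et al., 2018).

## 5. Applications

### 5.1 Comparison with minibatch OT

**Corollary 1.** *Fix the cost and let $b$ divide $n$.*

1. *$C_n$ is at most the minibatch OT cost with batch size $b$.*
2. *For every decomposition $\alpha=\sum_{k\le K}p_k\alpha_k$, $\beta=\sum_{k\le K}p_k\beta_k$ into probability measures,*
$$C_n\le E_b\Big(\sum_kp_k\,\alpha_k\otimes\beta_k,\;c\Big)+\frac{M(K-1)}m .$$
3. *If one marginal is supported on $K$ points, then $C_n\le\operatorname{OT}(c)+M(K-1)/m$.*
4. *For the quadratic cost on the unit ball of $\mathbb R^d$, with $d\le3$, $M=4$ and $b=m$, we have $C_n\le\operatorname{OT}(c)+O(m^{-4/(d+4)})$, uniformly in $\alpha,\beta$.*

The oracle in part 2 knows the labels in both domains and gives both batches the same class counts. In unsupervised adaptation this stratification is unavailable on the target side. Carry-over matches its cost up to $M(K-1)/m$, for all labelings at once. In parts 3 and 4, Lemma 1 shows that the worst-case excess cost of minibatch OT is at least of order $M\sqrt{K/m}$ and $m^{-1/2}$ respectively.

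### 5.2 Domain adaptation

Fix a class structure. A cost has *margin* $\gamma$ if $c(x,y')\ge c(x,y)+\gamma$ whenever $x\in\mathcal X_k$, $y\in\mathcal Y_k$ and $y'\notin\mathcal Y_k$. It has *spread* $a$ if $|c(x,y)-c(x,y')|\le a$ for every $x$ and all $y,y'$ in a common class.

**Theorem 5 (Wrong pairs).**

1. *For any $b$ and any predictable costs with margin $\gamma$ and spread $a<\gamma$, the expected fraction of wrong pairs among the first $n$, where $b$ divides $n$, is at most*
$$\frac M{\gamma-a}\Big(\frac Km+\frac K{2n}\Big).$$
2. *For $b=1$ and a fixed cost with margin $\gamma>0$, whatever its spread,*
$$\overline\pi(\text{wrong pairs})\le\frac M\gamma\cdot\frac{K-1}m .$$
*If $p_k=1/K$ and $c=M\mathbf 1_{\rm wrong}$, the left side equals $(K-1)/(m+K)$.*

These bounds do not depend on the distributions within the classes. For $b\le m$ the expected backlog never exceeds $2m$, since $|B_{n+1}-B_n|\le1$. For $K\le m$, Lemma 1 therefore shows that the order $K/m$ is optimal. The last example also shows that the coefficient of $\eta\chi^2$ in (4) cannot be lowered.

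### 5.3 Partial DA

With outliers or missing classes, the unbalanced objective (1) is the intended one. Assume that $\phi$ is convex and Lipschitz on $[0,\Lambda]$ and infinite beyond. The Kullback–Leibler penalty must be truncated to fit this assumption.

Give each sample an independent mark $\omega$, uniform on $[0,\Lambda]$, and run the scheme with $b=1$ and the bounded cost

$$\hat c\big((x,\omega),(y,\omega')\big)=\min\{0,\;c(x,y)+\tau\phi'(\omega)+\tau\phi'(\omega')\}.$$

Its sign is immaterial, since adding a constant does not change the scheme. Restrict the stationary plan to $\{\hat c<0\}$, forget the marks and multiply by $\Lambda$. Call the result $\pi^\circ$.

**Corollary 2.** *Let $\mathcal N(\pi)=\int\frac{d\pi}{d(\pi_1\otimes\pi_2)}\,d\pi$, or $+\infty$ if the density does not exist. Then*

$$\mathcal F(\pi^\circ)\le\inf_{\pi\ge0}\big\{\mathcal F(\pi)+\Lambda\eta\,\mathcal N(\pi)\big\}.$$

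Here $\tau$ decides which mass is discarded, while $\eta$ separately controls the sampling error.

## 6. Conclusion

Carrying unmatched samples over gives the optimal order of wrong pairs while preserving the marginals. With one source per step, it produces an exactly solvable regularization of OT, with unbiased gradients and dimension-free deviation bounds.

The exact solution is proved only for $b=1$ and a fixed bounded cost. For larger batches and changing costs, we have the bounds of Theorems 4 and 5. We do not claim that the low-dimensional rate in Corollary 1 is optimal, and we have not evaluated the scheme experimentally.

# Supplementary material

**Outline.** Section A proves the basic properties of the scheme and the lower bound. Section B proves the theorems and corollaries.

## A. Carry-over formalism and basic properties

We use the Mecke formula (Last & Penrose, 2017, Chapter 4). For a Poisson process $\zeta$ with diffuse $\sigma$-finite intensity $\mu$, and for $H\ge0$,

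$$\mathbb E\sum_{S\subset\zeta,\,|S|=b}H(S,\zeta\setminus S)=\frac1{b!}\int\mathbb EH(\{z_1,\dots,z_b\},\zeta)\,d\mu^{\otimes b}.\tag{5}$$

### A.1 Proof of Lemma 2

We argue by induction. Condition on $\mathcal H_{r-1}$ and on the sources $x_1,\dots,x_b$ of round $r$. Write $c=c_r$, and let $\zeta$ be the Poisson process of unused points.

Given a set $S$ of $b$ points, label them $(y_i,t_i)$ according to their optimal pairing with the $x_i$. Following Rockafellar's construction of potentials, define

$$w_S(y)=\max_{\ell\ge1,\ i_1,\dots,i_\ell}\Big\{t_{i_\ell}+\sum_{q=1}^\ell\big[c(x_{i_q},y_{i_q})-c(x_{i_q},y_{i_{q-1}})\big]\Big\},\qquad y_{i_0}:=y .$$

Closed cycles contribute at most zero, by optimality of the pairing, so the maximum is attained with distinct indices. Such a chain describes an exchange. Source $i_1$ moves to a new point $(y,t)$, each subsequent source takes the former partner of its predecessor, and $(y_{i_\ell},t_{i_\ell})$ is released. The best such exchange changes (2) by $t-w_S(y)$.

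It follows that $S\subset\zeta$ is optimal if and only if $\zeta\setminus S\subset\{t\ge w_S(y)\}$. Necessity is clear. For sufficiency, the symmetric difference with any other assignment splits into cycles and exchanges of the above form, and each has nonnegative cost.

Two distinct sets almost surely have different values, because they differ by a ticket with a continuous law. By (5), the optimal set $S^*$ therefore satisfies

$$\mathbb E\,F(S^*)G(\zeta\setminus S^*)=\frac1{b!}\int F(S)\,\mathbb E\big[G(\zeta)\mathbf 1_{\zeta\subset\{t\ge w_S\}}\big]\,d\mu^{\otimes b},$$

where the integral is over points above $w_{r-1}$. A Poisson process conditioned to avoid a set of finite measure is Poisson on its complement. This proves the main claim, with $w_r=\max(w_{r-1},w_{S^*})$.

(a) Prepending $i$ to a chain gives $w_{S^*}(y)\ge w_{S^*}(y_i)+c(x_i,y_i)-c(x_i,y)$. Also $w_{S^*}(y_i)\ge t_i>w_{r-1}(y_i)$, so $w_r(y_i)=w_{S^*}(y_i)$. Together these give (a).

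(b) The function $w_r$ is a maximum of zero and of functions of the form $\text{const}-c_s(x,\cdot)$.

(c) Let $J\sim\operatorname{Poisson}(\lambda)$ count the points of $\zeta$ in $A\times(0,L]$. Define $N_L$ and $v_L$ like $N$ and $v$, restricted to tickets at most $L$. Given $\mathcal H_r$, the variable $J-N_L$ is $\operatorname{Poisson}(\lambda-v_L)$. Comparing means gives $\mathbb EN_L=\mathbb Ev_L$. Comparing variances gives

$$\lambda=\mathbb E(N_L-v_L)^2+\lambda-\mathbb Ev_L .$$

Let $L\to\infty$, using monotone convergence and Fatou's lemma. ∎

### A.2 Proof of Proposition 1

Let $t_{(b)}$ be the $b$-th smallest unused ticket. A selected ticket cannot exceed $t_{(b)}+M$, since one of the $b$ earliest targets would then be free and cheaper. This threshold is nondecreasing over the rounds, so it suffices to store the unused targets below it. By Lemma 2, the unused tickets are conditionally Poisson with intensity at most $1/\eta$. The strong Markov property at $t_{(b)}$ gives the memory bound.

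The same exchange shows that

$$\text{every used ticket is at most }M\text{ above the smallest unused ticket.}\tag{6}$$

If $B_n>0$, the smallest unused ticket is at most $T_n$. Hence $B_n$ is at most the number of tickets in $(T_n,T_n+M]$, whose mean is $m$. Finally, the selected targets are obtained from $Y_1,\dots,Y_n$ by replacing $B_n$ of them. ∎

### A.3 Proof of Lemma 1

In a block of $\ell\ge K$ consecutive indices, let $D_k$ be the number of sources of class $k$ minus the number of targets of class $k$. This symmetric variable has variance $s^2=2\ell K^{-1}(1-K^{-1})\ge\ell/K\ge1$, and $\mathbb ED_k^4\le s^2+3s^4\le4s^4$. Hölder's inequality gives $\mathbb E|D_k|\ge s/2$. Thus

$$\mathbb E\sum_k(D_k)_+\ge\tfrac14\sqrt{K\ell}.$$

At least $\sum_k(D_k)_+$ sources of the block are paired wrongly or outside the block. Taking $\ell=m$ proves part 1.

For the block $(n,n+\ell]$, at most $B_n+B_{n+\ell}$ sources are paired outside it. Take $\ell=\lceil256B^2/K\rceil\le257B^2/K$. Each block then has at least $4B-2B$ wrong pairs in expectation, and $2B/\ell\ge K/(129B)$. ∎

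## B. Proofs of the main results

### B.1 Proof of Theorem 1

Dividing costs and tickets by $\eta$, assume that $\eta=1$. Put $V(\zeta)=\int\zeta^c\,d\alpha$ and $Z=\mathbb E_Pe^V$. Let $\vartheta_s$ add $s$ to all tickets, and let $\bar\zeta$ denote $\zeta$ shifted to have smallest ticket zero.

**A reference measure.** Define the $\sigma$-finite measure

$$Q=\int_{\mathbb R}e^{-s}\,(\vartheta_s)_\#P\,ds .$$

A Poisson process on $\{t>-A\}$ has a first ticket with density $e^{-(s+A)}$, and an independent shape with law $P$. Therefore

$$Q\text{ restricted to }\{\text{all tickets}>-A\}\text{ is }e^A\text{ times the Poisson law on }\{t>-A\}.\tag{7}$$

Applying (5) and letting $A\to\infty$ gives, with $\mu=\beta\otimes dt$ on $\mathcal Y\times\mathbb R$,

$$\int\sum_{z\in\zeta}H(z,\zeta\setminus z)\,dQ=\iint H(z,\zeta)\,\mu(dz)\,dQ.\tag{8}$$

Since $V(\vartheta_s\zeta)=V(\zeta)+s$, we also have

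$$e^VQ=Z\int_{\mathbb R}(\vartheta_s)_\#\nu\,ds.\tag{9}$$

**Parts 1 and 2.** Let $q(z,\zeta)$ be the $\alpha$-probability that a source selects $z\in\zeta$. For fixed $\zeta$ and $y$, the function

$$t\mapsto V(\zeta\cup(y,t))=\int\min\{\zeta^c(x),\,c(x,y)+t\}\,d\alpha(x)$$

is Lipschitz and increases from $-\infty$ to $V(\zeta)$. Outside a countable set of $t$, its derivative is $q((y,t),\zeta\cup(y,t))$. Hence

$$\int_{\mathbb R}q\big((y,t),\zeta\cup(y,t)\big)\,e^{V(\zeta\cup(y,t))}\,dt=e^{V(\zeta)}.$$

By (8), for every $F\ge0$,

$$\int\sum_{z=(y,t)\in\zeta}q(z,\zeta)F(y,\zeta\setminus z)\,e^{V(\zeta)}dQ=\iint F(y,\zeta)\,\beta(dy)\,e^{V(\zeta)}dQ .$$

Take $F(y,\zeta)=F_0(y,\bar\zeta)\mathbf 1\{\text{the first ticket of }\zeta\text{ lies in }[0,1]\}$ and apply (9) on both sides. On each side, the indicator integrates to one in $s$. We conclude that, from a state with law $\nu$, the selected target and the next state have joint law $\beta\otimes\nu$.

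This proves stationarity. Later selections depend only on the next state and on fresh sources, so the selected targets are iid.

**Part 3.** Let $Q_\alpha$ be the analogue of $Q$ on $\mathcal X\times\mathbb R$, and let $f$ be bounded. Consider the event that $f(x)+u>0$ for every point $(x,u)$. By (7) with $A>\|f\|_\infty$, its $Q_\alpha$-measure is $e^Ae^{-\int(A-f)d\alpha}=e^{\int f\,d\alpha}$. Computing the same measure from the definition of $Q_\alpha$ gives

$$\mathbb E\exp\min_i\{f(X_i)+U_i-U_1\}=\exp\int f\,d\alpha .$$

Take $f=\zeta^c$ and average over $\zeta\sim P$.

**Part 4.** Consider any finite partition $(\mathcal Y_k)$ with masses $p_k>0$. Let $u_k$ be the first ticket in $\mathcal Y_k$. Call the configuration in $\mathcal Y_k$, shifted by $-u_k$, its *shape*. By (7), $Q$ is the product of $\prod_kp_ke^{-p_ku_k}du_k$ and a probability law on the shapes. Restrict (9) to $\{u_K\in[0,1]\}$. For every shift-invariant $G\ge0$, this gives

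$$Z\,\mathbb E_\nu G=\Big(\prod_kp_k\Big)\,\mathbb E_{\rm shapes}\int_{\{u_K=0\}}G\,e^{V-\sum_kp_ku_k}\,du_1\cdots du_{K-1}.\tag{10}$$

Any other coordinate may be fixed instead of $u_K$. Partitioning into atoms proves part 4. ∎

### B.2 Proof of Theorem 2

We first freeze the targets and tickets, and break ties by index. Each source then has a strict preference order on the indices. Fix an integer $L\ge1$. Call a finite set $S$ of used indices *admissible* if all its elements are less than $\min(\mathbb N\setminus S)+L$. Such a set satisfies

$$\{1,\dots,|S|-L\}\subset S\subset\{1,\dots,|S|+L\}.\tag{11}$$

**Lemma 3 (Forgetting).** *Suppose that $T_{j+L}>T_j+M$ for all $j\ge\max(1,i-L)$. Start two runs from admissible sets of size $i$. After $k$ steps, their laws are within $\rho(k)=2^{-\lfloor k/\Theta\rfloor}$ in total variation, where $\Theta=2304L^2$.*

*Proof.* The hypothesis ensures that admissibility is preserved. By the Markov property, it suffices to couple the runs so that they meet within $\Theta$ steps with probability at least $1/2$.

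Let sources arrive in continuous time at rate one, with law $\alpha$. Sources that would select the same index in both runs are fed to both simultaneously. All other sources arrive independently in the two runs. Each run on its own is the continuous-time version of the scheme. The runs may make different numbers of steps. However, if their sets $S,S'$ coincide, they have made the same number of steps, and they stay together afterwards.

Let $D=|S\triangle S'|$, so that initially $D\le2L$. Shared steps leave $S\triangle S'$ unchanged. Every other step changes $D$ by $\pm1$, and we call it a *jump*. Suppose that $x$ selects $j$ in the first run and $j'\ne j$ in the second, and that it prefers $j$. Then $j\in S'\setminus S$, so feeding $x$ to the first run lowers $D$. The other case is symmetric. Consequently each jump is downward with conditional probability at least $1/2$.

Stop when $D$ reaches $0$ or $H=8L$. Since $D$ is a supermartingale, it reaches $H$ with probability at most $1/4$.

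Let $\Sigma$ be the sum of $1/D$ over all jumps until stopping, with $D$ evaluated before the jump. Define $\Psi(0)=0$ and $\Psi(d)-\Psi(d-1)=\sum_{j=d}^{H-1}2/j$ for $1\le d\le H$. This function is nondecreasing, is at most $2H$, and has second difference $-2/d$ at $d$. A jump from $d$ therefore lowers $\Psi(D)$ by at least $1/d$ in expectation. Hence $\mathbb E\Sigma\le2H$.

Split the first run into epochs of $2H+2L$ steps. Consider an epoch completed without stopping, which starts with $|S|=s$ and $D=d$. The sizes of $S$ and $S'$ differ by less than $H$ throughout. By (11), both sets are contained in $\{1,\dots,s+H+L\}$ at its start, and both contain this set at its end. All $d$ initial discrepancies have thus been removed, which takes at least $d$ jumps. The first $d$ jumps start from values below $2d$, so the epoch adds at least $1/2$ to $\Sigma$.

By Markov's inequality, the probability of completing $16H$ epochs without stopping is at most $1/4$. Since $16H(2H+2L)=\Theta$, the lemma follows. ∎

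**Restarting the scheme.** Take $L=\lceil2m+2\log n\rceil$. We may assume that $L\le n$, since the theorem is trivial otherwise. Chernoff's bound gives

$$\mathbb P(T_{j+L}\le T_j+M)=\mathbb P(\operatorname{Poisson}(m)\ge L)\le e^{(e-1)m-L}\le n^{-2}.$$

For any $i\ge0$, let $G_i$ be the event that $T_{j+L}>T_j+M$ for all $j$ with $\max(1,i-L)\le j\le i+n$. Then $\mathbb P(G_i^c)\le3/n$.

On $G_i$, the used set after $i$ steps is admissible. Indeed, let $j_0\le i+1$ be its first missing index. If $j_0\le i-L$, then (6) puts all $i$ used tickets strictly below $T_i$, which is impossible. So $j_0>i-L$, and (6) shows that all used indices are below $j_0+L$.

Write $h_i=h(X_i,Y_{\sigma(i)})$. Let $\tilde h_{i,\ell}$ be the output at step $i+\ell$ of the run restarted after step $i$ from the set $\{1,\dots,i\}$. It has the law of $h_\ell$ and is independent of the first $i$ sources, targets and tickets.

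On $G_i$, raising the tickets of index above $i+n+L$ does not affect steps $i+1,\dots,i+n$ of either run. We may therefore apply Lemma 3. Let $\mathcal G_i$ be generated by all targets, all tickets and the first $i$ sources. For $1\le\ell\le n$ we obtain

$$\mathbb E\big|\mathbb E[h_{i+\ell}-\tilde h_{i,\ell}\mid\mathcal G_i]\big|\le\epsilon_\ell:=2\rho(\ell-1)+\frac6n,\qquad\sum_{\ell\le n}\epsilon_\ell\le4\Theta+6.\tag{12}$$

**Variance.** For $k\le n$, let $\hat h_k$ be the $k$-th output when only the first $k+L$ targets are available. It equals $h_k$ on $G_0$, is $\mathcal G_{k+L}$-measurable, and is independent of $\tilde h_{k+L,\ell}$. By (12),

$$|\operatorname{Cov}(h_k,h_{k+L+\ell})|\le2\epsilon_\ell+12/n .$$

Covariances at lags up to $L$ are at most one. Thus $A_n=\frac1n\sum_{i\le n}h_i$ has variance at most $CL^2/n$.

**Bias.** The variance bound holds for every horizon $N$, so $A_N-\mathbb EA_N\to0$ in probability. Since $\nu\ll P$, the same convergence holds when the chain starts from $\nu$, with the same centering constants. Under $\nu$, the bounded variable $A_N$ has mean $\int h\,d\overline\pi$. It follows that $\mathbb EA_N\to\int h\,d\overline\pi$.

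By (12), $|\mathbb Eh_{i+\ell}-\mathbb Eh_\ell|\le\epsilon_\ell$ for all $i$. Averaging over $i$ gives $|\int h\,d\overline\pi-\mathbb Eh_\ell|\le\epsilon_\ell$. The bias of $A_n$ is therefore at most $\min\{2,(4\Theta+6)/n\}$, and its square is at most $CL^2/n$. ∎

### B.3 Proof of Theorem 3

Since $\mathcal L_\eta(c)=\eta\mathcal L_1(c/\eta)$, assume that $\eta=1$.

**Gradient.** For fixed $\theta$ and $x$, the minimum defining $\zeta^{c_\theta}(x)$ is $P$-almost surely attained at a single point $(y_\zeta(x),t)$. Its derivative is then $\nabla_\theta c_\theta(x,y_\zeta(x))$. Dominated convergence gives

$$\nabla_\theta\mathcal L_1(c_\theta)=\mathbb E_\nu\int\nabla_\theta c_\theta(x,y_\zeta(x))\,d\alpha(x)=\int\nabla_\theta c_\theta\,d\overline\pi_\theta .$$

In particular, the derivative at $c$ in any bounded direction $h$ is $\int h\,d\overline\pi$. By (3), $\mathcal L_1$ is unchanged when sources and targets exchange roles, and so is $\overline\pi$.

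**Concavity.** First consider costs for which $c(x,\cdot)$ has a constant value $c_k(x)$ on each cell of a fixed finite partition. Then $V=\int\min_k\{c_k(x)+u_k\}\,d\alpha$ does not depend on the shapes and is jointly concave in $(c,u)$. Prékopa's theorem (1973) states that marginals of log-concave functions are log-concave. Applied to (10) with $G=1$ along a segment of costs, it shows that $\log Z$ is concave.

For a general cost, average $c(x,\cdot)$ under $\beta$ over increasingly fine finite partitions that generate the Borel sets. This operation is linear in $c$, and it converges boundedly $\alpha\otimes\beta$-almost everywhere by martingale convergence. Only finitely many points of $\zeta$ can attain the minima involved, so $Z$ converges by dominated convergence. Concavity passes to the limit.

**Variational formula.** By definition, $\int c\,d\pi+R(\pi)\ge\mathcal L_1(c)$ for every $\pi$. Equality holds exactly when

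$$\mathcal L_1(h)\le\mathcal L_1(c)+\int(h-c)\,d\pi\quad\text{for all bounded }h .$$

Concavity and the gradient formula show that $\overline\pi$ satisfies this condition. Conversely, taking $h=c\pm\varepsilon f$ and letting $\varepsilon\to0$ forces $\int f\,d\pi=\int f\,d\overline\pi$ for all bounded $f$. ∎

### B.4 Proofs of Theorem 4 and Corollary 1

We build a competitor in (2) with the soft local times of Popov & Teixeira (2015). Their single step is the Poisson functional representation of Li & El Gamal (2018).

Suppose that the available points are Poisson on $\{t>g(y)\}$, and let $q$ be a probability density with respect to $\beta$. Select the point minimizing $\xi=(t-g(y))/(\eta q(y))$. The region between $g$ and $g+\eta\xi q$ has $\mu$-measure $\xi$. By (5), the selected $(\xi,y)$ has law $e^{-\xi}d\xi\otimes q\beta$. Given this pair, the remaining points are Poisson above $g+\eta\xi q$.

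Condition on $\mathcal H_{r-1}$. We may assume that $\pi_r$ has a density $p$. Starting from $g=w_{r-1}$, apply this selection successively with $q=p(x_i,\cdot)$, for the $b$ sources of round $r$. The resulting pairs $(x_i,y_i)$ are iid with law $\pi_r$, and they are independent of the iid standard exponentials $\xi_i$. Their tickets are

$$t_i=w_{r-1}(y_i)+\eta\sum_{l\le i}\xi_l\,p(x_l,y_i).$$

We have $\mathbb Ep(x_l,y_i)=1$ for $l<i$, and $\mathbb Ep(x_i,y_i)=1+\chi^2(\pi_r)$. Hence

$$\mathbb E[t_i\mid\mathcal H_{r-1}]=\int w_{r-1}\,d\beta+\eta i+\eta\chi^2(\pi_r).$$

Now pair these $b$ targets optimally with the sources. Since $\mathbb E\int w_{r-1}\,d\beta=\eta(r-1)b$, the optimality of the scheme in (2) yields

$$\mathbb E\sum_{i\in I_r}\big[c_r(X_i,Y_{\sigma(i)})+T_{\sigma(i)}\big]\le b\,\mathbb E\big[E_b(\pi_r,c_r)+\eta\chi^2(\pi_r)\big]+\eta\sum_{i\in I_r}i .$$

Sum over $r$. As $\sigma$ is injective, $\mathbb E\sum_{i\le n}T_{\sigma(i)}\ge\mathbb E\sum_{i\le n}T_i=\eta\sum_{i\le n}i$. Subtracting proves Theorem 4. ∎

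**Proof of Corollary 1.** For part 1, take $\pi=\alpha\otimes\beta$.

The coupling $\sum_kp_k\alpha_k\otimes\beta_k$ is obtained from the diagonal coupling of $(p_k)$ by applying a Markov kernel to each coordinate. The diagonal coupling has $\chi^2=K-1$, and kernels do not increase the $\chi^2$ divergence. This proves part 2.

In part 3, every coupling is a mixture of $K$ product measures, and $E_b(\pi,c)\le\int c\,d\pi$.

For part 4 we use Chizat et al. (2020, Theorem 2): for $d\le3$ and measures on a set of unit diameter, the quadratic OT cost between independent $N$-samples has expected error $O(N^{-1/2})$, uniformly in the measures.

Split an optimal plan according to the cube of side $\delta\le1$ that contains $x+y$. There are $K=O(\delta^{-d})$ pieces, with masses $p_k$ and normalized marginals $\alpha_k,\beta_k$. On the support of the plan, monotonicity gives $|x-x'|^2+|y-y'|^2\le|x+y-x'-y'|^2$. Each $\alpha_k$ and $\beta_k$ therefore has a support of diameter at most $\sqrt d\,\delta$.

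The bias of the empirical quadratic cost is invariant under translation of either marginal and scales as the square of the diameter. Pair samples within each piece, and note that the counts $N_k$ satisfy $\sum_k\sqrt{N_k}\le\sqrt{Km}$. Part 2 gives

$$C_n-\operatorname{OT}(c)=O\big(\delta^2\sqrt{K/m}+K/m\big).$$

Take $\delta=m^{-1/(d+4)}$. ∎

### B.5 Proof of Theorem 5

**Part 1.** Fix a round $r$. Put

$$z_k=\frac1{p_k}\int_{\mathcal Y_k}w_{r-1}\,d\beta-\int w_{r-1}\,d\beta,\qquad\Phi=\frac1{2\eta}\sum_kp_kz_k^2 .$$

Primes denote the same quantities for $w_r$, and $\delta_k=z_k'-z_k$. Let $s_k$ count the sources of class $k$ in this round, and let $W_r$ count its wrong pairs. Let $N_k,v_k$ be as in Lemma 2(c) with $A=\mathcal Y_k$.

If $x\in\mathcal X_k$ is paired with $y\in\mathcal Y_l$, where $l\ne k$, then Lemma 2(a) gives $w_r\ge w_r(y)+\gamma$ on $\mathcal Y_k$. By Lemma 2(b), $z_k'-z_l'\ge\gamma-a$. Summing over the pairs,

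$$(\gamma-a)W_r\le\sum_kz_k'(s_k-N_k).$$

Since $\sum_kp_kz_k'=0$, we also have $\Phi'-\Phi=\sum_kz_k'v_k-\frac1{2\eta}\sum_kp_k\delta_k^2$. Set $e_k=(v_k-N_k)+(s_k-bp_k)$. Adding the two relations and maximizing over $\delta_k$ gives

$$\Phi'-\Phi+(\gamma-a)W_r\le\sum_k(z_k+\delta_k)e_k-\frac1{2\eta}\sum_kp_k\delta_k^2\le\sum_kz_ke_k+\frac\eta2\sum_k\frac{e_k^2}{p_k}.$$

By Lemma 2(c), $e_k$ is centered given $\mathcal H_{r-1}$, and its two terms are uncorrelated. Thus $\mathbb E[z_ke_k]=0$ and $\mathbb Ee_k^2\le\mathbb Ev_k+bp_k$.

The oscillation of $w_{n/b}$ is at most $M$, and $\mathbb E\int w_{n/b}\,d\beta=\eta n$. So the sum of $\mathbb Ev_k$ over all rounds is at most $p_k(n+m)$. Since $\Phi$ is nonnegative and starts at zero,

$$(\gamma-a)\,\mathbb E\sum_rW_r\le\frac{\eta K}2(2n+m).$$

This is the claim.

**Part 2.** Scale to $\eta=1$ and use (10) for the class partition. Given the shapes, $(u_1,\dots,u_{K-1})$ has density proportional to $e^{-\psi}$, where $\psi=\sum_kp_ku_k-V$ and $u_K=0$. The function $\psi$ is Lipschitz. It grows at least linearly, since $V\le M+\min_ku_k$. Almost everywhere,

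$$\partial_k\psi=\alpha(\mathcal X_k)-\alpha\{x:\ x\text{ selects a target in }\mathcal Y_k\}.$$

Integration by parts gives $\mathbb E_\nu\sum_{k<K}u_k\partial_k\psi=K-1$. Let $k(x)$ and $l(y)$ be the classes of the selected pair. Restoring $\eta$, we obtain the identity

$$\mathbb E_\nu\big[u_{k(x)}-u_{l(y)}\big]=\eta(K-1).$$

The integrand vanishes on correct pairs. If $x$ wrongly selects $(y,t)$, comparison with the first target of its own class gives $u_{k(x)}\ge t+\gamma\ge u_{l(y)}+\gamma$. The bound follows.

For the example, scale again to $\eta=1$, so that $c=m\mathbf 1_{\rm wrong}$. In (10), split according to the class $l$ with the smallest ticket and fix $u_l=0$. The exponent becomes $-\frac1K\sum_{k\ne l}(u_k-m)_+$, with $u_k\ge0$. Therefore

$$Z=K^{-K}\cdot K(m+K)^{K-1}=(1+m/K)^{K-1}.$$

By Theorem 3, the wrong mass is $\partial_m\log Z=(K-1)/(m+K)$. ∎

### B.6 Proof of Corollary 2

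Let $\overline\pi$ be the stationary plan on the marked spaces, and let $\kappa(x,\omega)\in[0,1]$ be the conditional probability that $\hat c<0$. The first marginal of $\pi^\circ$ has density $\rho^\circ(x)=\int_0^\Lambda\kappa(x,\omega)\,d\omega$. Since $\phi'$ is nondecreasing,

$$\phi(\rho^\circ(x))-\phi(0)\le\int_0^\Lambda\kappa(x,\omega)\phi'(\omega)\,d\omega .$$

The same holds for the second marginal, because $\overline\pi$ is an exact coupling. Hence $\mathcal F(\pi^\circ)-2\tau\phi(0)\le\Lambda\int\hat c\,d\overline\pi$.

Conversely, let $\pi$ have finite $\mathcal F(\pi)$ and $\mathcal N(\pi)$. Write $p$ for its density with respect to $\alpha\otimes\beta$, $\rho_1,\rho_2\le\Lambda$ for its marginal densities, and $\Lambda s$ for its mass. On the marked spaces, consider the density

$$\hat p=\frac{\Lambda\,p(x,y)}{\rho_1(x)\rho_2(y)}\mathbf 1_{\omega<\rho_1(x),\ \omega'<\rho_2(y)}+\frac1{1-s}\mathbf 1_{\omega\ge\rho_1(x),\ \omega'\ge\rho_2(y)},$$

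omitting the second term if $s=1$. Direct integration shows that it defines a coupling $\hat\pi$ with $\chi^2(\hat\pi)\le\mathcal N(\pi)$. Bound $\hat c$ by $c+\tau\phi'(\omega)+\tau\phi'(\omega')$ on the first part and by zero on the second. This gives $\Lambda\int\hat c\,d\hat\pi\le\mathcal F(\pi)-2\tau\phi(0)$. Applying (4) to $\hat c$ and $\hat\pi$ completes the proof. ∎
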